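# Asynchronous Distributed Optimization Under Adversarial Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sundaram and Gharesifard proved that the regular nodes of a synchronous network can asymptotically agree within the convex hull of their local minimizers. The network must be $(2F+1)$-robust against $F$-local Byzantine nodes, or $(F+1,F+1)$-robust against $F$-total malicious nodes. Known local methods for unbounded delays require more robust networks. We show that synchrony can be dropped at no cost in robustness. Under the same graph conditions, with arbitrary delays and no knowledge of the size or topology of the network, our protocol makes all regular states converge to one constant. This constant minimizes a convex combination of the regular functions in which the largest possible number of weights is bounded below. Under the first condition, messages may also be lost, and a variant converges to a constant in the hull from arbitrarily corrupted memory. We prove these results under weaker graph conditions, which we show to be necessary for every safe local algorithm, even a synchronous one.

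## I. Introduction

In distributed optimization, the nodes of a network seek a minimizer of the sum of their private functions by communicating with their neighbors [2], [3]. Adversarial nodes make this goal unattainable. Sundaram and Gharesifard [1] showed that a weaker goal can be met on the robust graphs of [4]: their Local Filtering (LF) dynamics reach consensus within the convex hull of the regular nodes' minimizers, although the common value may oscillate forever.

Su and Vaidya obtained minimizers of convex combinations with many nonzero weights. On complete graphs these weights have order $1/n$ [5], and some of the results extend to asynchronous systems [6]. On general synchronous networks their lower bound on the weights is exponentially small [7]. Later work treats vector variables, convergence rates and redundant functions, also synchronously [8]–[10].

Asynchrony is difficult here because a node cannot tell a slow neighbor from a silent adversary. Even for consensus alone, the known local methods pay for this with extra edges. Algorithms that wait for all but $F$ neighbors need a $(2F+1,F+1)$-robust graph against $F$-total malicious nodes, and are proved correct on $(3F+1)$-robust graphs against $F$-local ones [12]. The Byzantine threshold rises in the same way [11]. Algorithms that reuse old values assume bounded delays, and their sufficient condition for $F$-total malicious nodes is $(2F+1)$-robustness [13]. For $F$-total Byzantine nodes, Sakavalas, Tseng and Vaidya [14] match the synchronous condition by relaying messages along the paths of a known graph. The aim of this paper is to remove synchrony from the theorem of [1], for both of its adversary models, without adding edges or knowledge of the graph.

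### Statement of Contributions

Our first contribution is a protocol that works under the two graph conditions of [1] with arbitrary node speeds, unbounded delays and reordered messages (Theorem 7.3). It needs neither step-sizes nor bounded subgradients. On $(2F+1)$-robust graphs it also tolerates any pattern of message losses that leaves infinitely many deliveries on each edge.

The conclusion is stronger than that of [1], even in a synchronous execution. The regular states converge to a constant. This constant minimizes a convex combination of the regular functions with at least $\gamma$ weights of size at least $1/((1+\rho)\gamma)$. Here $\rho>1$ is a free parameter, and $\gamma$ is the number of regular nodes minus the size of a maximum $F$-local set of the regular subgraph.

Our second contribution is a variant that is self-stabilizing in the sense of [15]. On $(2F+1)$-robust graphs it converges to a constant in the hull, whatever the initial contents of the memories and links (Theorem 7.4).

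Our third contribution is a set of converse results. For each graph and each $F$-local set of Byzantine or malicious nodes, our protocol reaches consensus under arbitrary delays whenever any safe local algorithm can guarantee it synchronously. The number $\gamma$ cannot be increased (Theorem 8.1). The self-stabilizing variant can be extended neither to the malicious graph condition nor to the guarantee on weights (Proposition 8.2).

These gains have a cost. Nodes must distinguish their incoming edges, and memory and message length grow with time. We give no convergence rate. A node never learns that it has converged, so the impossibility theorem of [16] does not apply.

Several ingredients come from earlier work. Agreement without termination was studied, for complete asynchronous networks with Byzantine nodes, in [17]. Taking a minimum of propagated maxima is the idea of the fault-free MinMax algorithms [18]. The threshold $F+1$ is that of certified propagation [19], and our self-stabilizing variant uses counters in the manner of [20]. The main new step is an output rule that copes with unknown network size and unbounded delays at once. It combines two one-sided approximations, in the spirit of Shoenfield's limit lemma [21].

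### Organization

Section II fixes notation, and Section III recalls the theorem of [1]. Section IV describes the asynchronous model and shows that the LF dynamics fail in it. Section V presents the protocol. We prove consensus in Section VI and the main theorems in Section VII. Section VIII contains the converse results, and Section IX lists open problems.

## II. Mathematical Notation and Terminology

Let $\mathcal G=(V,\mathcal E)$ be a directed graph with $n$ nodes and no self-loops. We write $\mathcal N_i^-$ for the in-neighbors of node $i$, and $\mathcal G[S]$ for the subgraph induced by $S$. A proper subset $S$ of the nodes is *$F$-local* if every node outside $S$ has at most $F$ in-neighbors in $S$.

Given disjoint nonempty sets $S_0,S_1\subset V$, let $X_m$ consist of the nodes of $S_m$ with at least $r$ in-neighbors outside $S_m$. The graph is *$(r,s)$-robust* if every such pair satisfies $X_0=S_0$, or $X_1=S_1$, or $|X_0|+|X_1|\ge s$. It is *$r$-robust* if every such pair satisfies $X_0\cup X_1\neq\emptyset$.

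For values $w_j\in[-\infty,\infty]$ indexed by $j\in\mathcal N_i^-$, let $\operatorname{hi}_j w_j$ be the $(F+1)$-th largest and $\operatorname{lo}_j w_j$ the $(F+1)$-th smallest. If $|\mathcal N_i^-|\le F$, these are $-\infty$ and $+\infty$, respectively. The sorted entries of a vector $d$ are $d_{(1)}\le d_{(2)}\le\cdots$. A statement holds *eventually* if it holds at all sufficiently large times.

## III. Review of Resilient Distributed Optimization

The nodes are divided into an adversarial set $\mathcal A$ and a regular set $\mathcal R$, with $N=|\mathcal R|$. Throughout, $\mathcal A$ is $F$-local. It is *$F$-total* if $|\mathcal A|\le F$. Adversarial nodes know everything and may send anything, or nothing. A *malicious* node must address each message to all of its out-neighbors, whereas a *Byzantine* node need not.

Since $\mathcal A$ is $F$-local, at every regular node $i$ we have
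$$
\begin{aligned}
w_j\le c\ \text{ for all } j\in\mathcal N_i^-\cap\mathcal R&\ \Longrightarrow\ \operatorname{hi}_j w_j\le c,\\
w_j\ge c\ \text{ for all } j\in\mathcal N_i^-\cap\mathcal R&\ \Longrightarrow\ \operatorname{lo}_j w_j\ge c.
\end{aligned}\tag{1}
$$

Each $i\in\mathcal R$ holds a convex function $f_i:\mathbb R\to\mathbb R$ whose set of minimizers is nonempty and bounded. Let $\mathcal M=[\underline M,\overline M]$ be the convex hull of all these minimizers. All regular subgradients are negative to the left of $\mathcal M$ and positive to its right. We set
$$
\gamma=N-\max\{|T| : T\text{ is an }F\text{-local set of }\mathcal G[\mathcal R]\}\ \ge 1 .
$$

In the LF dynamics, a node discards the $F$ largest received values above its state $x_i$ and the $F$ smallest below it, or all of them on a side that has fewer. It averages the rest with $x_i$, using weights bounded away from zero, and takes a subgradient step of size $\alpha_t$.

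**Theorem 3.1** ([1, Secs. VI and VII]). *Suppose that the network is synchronous, the subgradients are bounded, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Assume either that*

*(i) $\mathcal A$ is $F$-total and malicious, and $\mathcal G$ is $(F+1,F+1)$-robust, or*

*(ii) $\mathcal A$ is $F$-local and Byzantine, and $\mathcal G$ is $(2F+1)$-robust.*

*Then the LF dynamics satisfy $x_i(t)-x_j(t)\to0$ and $\operatorname{dist}(x_i(t),\mathcal M)\to0$ for all $i,j\in\mathcal R$.*

We work with two weaker conditions. The first is the condition for synchronous iterative Byzantine consensus [4], [11].

**Condition (B).** The graph $\mathcal G[\mathcal R]$ is $(F+1)$-robust.

**Condition (M).** The adversaries are malicious. Whenever $S_0,S_1\subset V$ are disjoint and both meet $\mathcal R$, some regular node in one of them has at least $F+1$ in-neighbors outside its own set.

**Lemma 3.2.** *Hypothesis (i) implies (M), and hypothesis (ii) implies (B).*

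*Proof.* Under (i), let $S_0,S_1$ both meet $\mathcal R$. Each of the three alternatives in the definition of robustness puts a regular node in $X_0\cup X_1$. Under (ii), one of any two disjoint nonempty subsets of $\mathcal R$ contains a node with $2F+1$ in-neighbors outside it. At least $F+1$ of these are regular. ∎

## IV. Asynchronous Model and Vulnerabilities of Local Filtering

### A. Asynchronous Model

The time $t\in\mathbb N$ only orders events and is not available to the nodes. At each time, some previously sent messages are delivered, in any order, and then some nodes are activated. An activated regular node updates its memory and broadcasts one finite message. An adversarial node sends at most one finite message per edge at each time. A message is delivered at most once on each edge, and the receiver knows the edge on which it arrived. The adversary chooses the whole schedule.

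A *configuration* consists of the finite memories of the regular nodes and finitely many messages in transit. The program, its parameters and the local functions are not part of the configuration.

**Definition 4.1.** An execution is *fair* if every regular node is activated infinitely often and every edge between regular nodes delivers infinitely many messages. It is *lossless* if every message addressed to a regular node is delivered at some time.

Fair executions include all synchronous time-varying subgraphs of $\mathcal G$ in which each edge recurs infinitely often, with no bound on the gaps.

**Lemma 4.2.** *Fix a fair execution and a time $T$. Eventually, the last message delivered on each edge between regular nodes was sent after $T$.*

*Proof.* Only finitely many messages were initially in transit or were sent by time $T$. Each edge delivers a further message after the last delivery of any of these. ∎

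### B. Local Filtering Under Unbounded Delays

The next example adapts a classical one for linear averaging [3].

**Example 4.3.** Take the complete graph on two groups of $2F+1$ nodes, which is $(2F+1)$-robust. There are no adversaries, and $f_i(x)=\max\{|x|-2,0\}$. The groups start at $1$ and $-1$. Each node applies the LF rule, with equal weights, to the last values it received.

Suppose the groups hold $s$ and $-s$ and have received each other's values. Activate all nodes at every step, deliver messages promptly within each group, and hold those between the groups. At each update, $F+1$ copies of the other group's old value survive the filter, and the subgradient is zero. The groups therefore converge to $-s$ and $s$.

In phase $k=0,1,\dots$, release the held messages in order once the groups are within $2^{-k-2}$ of these limits. At the end of every phase the two values are opposite and have magnitude at least $1/2$. Thus consensus fails in a fair lossless execution, for all step-sizes.

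## V. A Resilient Asynchronous Optimization Protocol

The protocol is a bisection search. Each of its decisions is made by comparing the outputs of two instances of an agreement routine.

### A. The Agreement Routine

At each activation, node $i$ reads an input $c_i\in\mathbb R\cup\{-\infty\}$, which may vary with time. It stores a counter $k_i$, a value $u_i$, and two lists $a_i^k,b_i^k$ with $1\le k\le k_i$. Transmitted values lie in $\mathbb R\cup\{-\infty\}$, and malformed messages are ignored.

For each $j\in\mathcal N_i^-$, the register $u_{ij}$ holds the *largest* $u$-value received from $j$. The registers $a_{ij}^k,b_{ij}^k$ hold the entries of the *last* message received from $j$, and a missing entry is read as $+\infty$. In the *standard initial configuration*, $k_i=0$, $u_i=u_{ij}=-\infty$, and no messages are stored or in transit.

When activated, node $i$ increments $k_i$, sets $b_i^{k_i}=+\infty$, and computes, in this order,
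$$
u_i\leftarrow\max\{u_i,\ c_i,\ \operatorname{hi}_j u_{ij}\},\tag{2}
$$
$$
a_i^1\leftarrow u_i,\qquad a_i^{k+1}\leftarrow\min\big\{a_i^k,\ \operatorname{lo}_j\min\{u_{ij},a_{ij}^k\}\big\}\quad(1\le k<k_i),\tag{3}
$$
$$
b_i^k\leftarrow\min\big\{b_i^k,\ u_i,\ \operatorname{lo}_j\min\{u_{ij},b_{ij}^k\}\big\}\quad(1\le k\le k_i),\tag{4}
$$
$$
y_i\leftarrow\max_{1\le k\le k_i}\min\{a_i^k,b_i^k\}.\tag{5}
$$
It then broadcasts $u_i$ and both lists. Its output is $y_i$.

The values $u_i$ increase to limits that may differ, and the lists are there to spread the smallest limit. The entry $a_i^k$ looks $k-1$ hops away and forgets obsolete values, but it stays too large if $k$ is small. The entry $b_i^k$ has no hop limit, but it stays too small if it was created early. A node cannot know which indices are large enough, and the newest entries may never have had time to settle. Rule (5) avoids choosing an index.

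### B. The Search

Let $\varphi(z)=z/(1-|z|)$, an increasing homeomorphism from $(-1,1)$ onto $\mathbb R$. Arrange the dyadic points of $(-1,1)$ in a binary tree with root $0$ at depth $0$. A point $z$ of depth $m$ has the *cell* $[z-2^{-m},z+2^{-m}]$, the left child $z-2^{-m-1}$ and the right child $z+2^{-m-1}$.

Each point $z$ carries two instances of the routine, $(z,+)$ and $(z,-)$. In these instances, all finite received values are rounded down to integers. Registers are updated on receipt, even for instances that the receiver has not yet started. An instance ignores messages that do not mention it.

Node $i$ counts its activations in a variable $s_i$, which is $0$ in the standard initial configuration. When activated, it does the following.

1. It increments $s_i$ and sets $K=\lfloor\log_2s_i\rfloor$.
2. It performs (2)–(5) for all instances of depth less than $K$, and broadcasts the results in one message.
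3. It walks $K$ steps down from the root. At $z$ it *goes left* if $y_i^{+}(z)\ge y_i^{-}(z)$, and *goes right* otherwise.
4. It sets $x_i=\varphi(z)$, where $z$ is the end of the walk.

It remains to specify the inputs. Let $d_i(z)\in\partial f_i(\varphi(z))$ be chosen by a fixed rule. We consider two options.

*Magnitude inputs.* Fix $\rho>1$, common to all nodes, and set
$$
c_i^{\pm}(z)=\begin{cases}\lfloor\log_\rho(\pm d_i(z))\rfloor&\text{if }\pm d_i(z)>0,\\-\infty&\text{otherwise.}\end{cases}\tag{6}
$$

*Distance inputs.* Call a regular node $i$ a *source* of $(z,+)$ if $d_i(z)<0$, and a source of $(z,-)$ otherwise. In each instance, $c_i$ is a nonnegative integer variable that is included in the broadcast. It is updated just before (2) by
$$
c_i\leftarrow\begin{cases}0&\text{if }i\text{ is a source},\\1+\min\{c_i,\ \operatorname{lo}_j c_{ij}\}&\text{otherwise.}\end{cases}\tag{7}
$$
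Here $c_{ij}$ is the last such value received from $j$. Missing or negative values are read as $0$.

From the standard initial configuration, the $s$-th message of a regular node contains $O(s^2)$ numbers.

## VI. Convergence to Consensus

In this section we study one instance of the routine in a fair execution. The initial configuration is arbitrary unless stated otherwise. By (2), each regular $u_i(t)$ increases to a limit $u_i^\infty\in[-\infty,\infty]$. Define
$$
\theta=\min_{i\in\mathcal R}u_i^\infty,\qquad Z=\{i\in\mathcal R:u_i^\infty=\theta\}.
$$

**Lemma 6.1.**

*(a) Every node of $Z$ has at most $F$ in-neighbors in $\mathcal R\setminus Z$. Moreover, $|Z|\ge\gamma$, and no node of $Z$ ever reads an input above $\theta$.*

*(b) Suppose $C$ is an upper bound on all regular inputs and on all $u$-values in the initial configuration. Then $\theta\le C$, and every output computed by a regular node is at most $C$.*

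*Proof.* (a) If $j\in\mathcal R\setminus Z$ is an in-neighbor of a regular node $i$, then eventually $u_{ij}>\theta$. With $F+1$ such in-neighbors, (2) would give $u_i>\theta$. This proves the first claim. It follows that $\mathcal R\setminus Z$ is $F$-local in $\mathcal G[\mathcal R]$, so $|Z|\ge\gamma$. The claim about inputs is immediate from (2).

(b) By (1) and induction on time, $u_i\le C$ and $u_{ij}\le C$ for all regular $i,j$. Also $y_i\le u_i$ by (3) and (5). ∎

**Theorem 6.2.**

*(a) On every graph, $\liminf_t y_i(t)\ge\theta$ for all $i\in\mathcal R$.*

*(b) Suppose either that (B) holds, or that (M) holds and the execution is lossless and starts from the standard configuration. Then eventually $y_i(t)\le\theta$ for all $i\in\mathcal R$. In particular, $y_i(t)\to\theta$.*

*Proof.* (a) We may assume $\theta>-\infty$. Fix a real number $c<\theta$. There is a time $T$ after which $u_i\ge c$ and $u_{ij}\ge c$ for every regular $i$ and every regular in-neighbor $j$.

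For each fixed $k$, eventually $a_i^k\ge c$ for all regular $i$. This is clear for $k=1$. If it holds for $k$, then Lemma 4.2 shows that eventually $a_{ij}^k\ge c$ for all regular $i,j$. Then (1) and (3) give the claim for $k+1$.

Now fix $k$ larger than all regular counters at time $T$ and larger than every index in the initial configuration. Every value of $b_i^k$ at a regular node is computed after $T$. For regular $j$, the register $b_{ij}^k$ is either $+\infty$ or a value of $b_j^k$ computed earlier. By (1), (4) and induction on time, all these values are at least $c$.

For this $k$, we eventually have $y_i\ge\min\{a_i^k,b_i^k\}\ge c$. Since $c<\theta$ was arbitrary, (a) follows.

(b) We may assume $\theta<\infty$. In the first case, put $\mathcal A_0=\emptyset$. In the second, let $\mathcal A_0$ consist of the adversarial nodes that never send a $u$-value above $\theta$. In both cases, every regular $i$ satisfies
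$$
u_{ij}(t)\le\theta\quad\text{for all }t\text{ and all }j\in\mathcal A_0\cap\mathcal N_i^-.\tag{8}
$$

We claim that if $Z\subseteq W\subsetneq\mathcal R$, then some node of $\mathcal R\setminus W$ has at least $F+1$ in-neighbors in $W\cup\mathcal A_0$.

In the first case, apply (B) to $Z$ and $\mathcal R\setminus W$. By Lemma 6.1(a), the node that (B) provides lies in $\mathcal R\setminus W$, as claimed.

In the second case, every node outside $S_0=Z\cup\mathcal A_0$ broadcasts a $u$-value above $\theta$ at some time. The execution is lossless, so all its regular out-neighbors receive this value, and their registers stay above $\theta$ from then on. By (2), each node of $Z$ therefore has at most $F$ in-neighbors outside $S_0$. Applying (M) to $S_0$ and $S_1=V\setminus(W\cup\mathcal A_0)$ proves the claim.

Let $W_1=Z$. Obtain $W_{k+1}$ from $W_k$ by adding all regular nodes with at least $F+1$ in-neighbors in $W_k\cup\mathcal A_0$. The claim gives $W_N=\mathcal R$.

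We show by induction on $k$ that eventually $a_i^k\le\theta$ for all $i\in W_k$. For $k=1$, this holds because $u_i\le\theta$ on $Z$. Assume it for $k$. If $i\in W_k$, then $a_i^{k+1}\le a_i^k$. If $i\in W_{k+1}\setminus W_k$, then by Lemma 4.2 and (8), eventually $F+1$ in-neighbors satisfy $\min\{u_{ij},a_{ij}^k\}\le\theta$. Rule (3) completes the induction. Since each list $a_i$ is nonincreasing in its index, eventually
$$
a_i^k\le a_i^N\le\theta\quad\text{for all }i\in\mathcal R\text{ and all }N\le k\le k_i.\tag{9}
$$

Next fix an index $m$. Once it exists, $b_i^m\le u_i\le\theta$ on $W_1$. If eventually $b_i^m\le\theta$ on $W_k$, then Lemma 4.2, (8) and (4) give the same on $W_{k+1}$. Applying this to the finitely many $m<N$, we find that eventually
$$
b_i^m\le\theta\quad\text{for all }i\in\mathcal R\text{ and all }m<N.\tag{10}
$$
Together, (9) and (10) bound every term of (5) by $\theta$. ∎

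In the search, all outputs lie in $\mathbb Z\cup\{-\infty\}$. Under the hypotheses of (b), they are therefore eventually *equal* to $\theta$, unless $\theta=+\infty$.

## VII. A Safety Condition: Convergence to a Constant in the Convex Hull

We first describe the set that will contain the limit. For $d\in\mathbb R^{\mathcal R}$, let
$$
h^-(d)=\rho\,d_{(1)}+d_{(\gamma)},\qquad h^+(d)=\rho\,d_{(N)}+d_{(N-\gamma+1)}.
$$

**Lemma 7.1.** *There is a nonempty interval $\mathcal Y=[\underline Y,\overline Y]\subseteq\mathcal M$ with the following properties.*

*(a) Let $d_i\in\partial f_i(x)$ for all $i\in\mathcal R$. If $h^+(d)\ge0$, then $x\ge\underline Y$. If $h^-(d)\le0$, then $x\le\overline Y$.*

*(b) Each $x\in\mathcal Y$ minimizes $\sum_{i\in\mathcal R}\lambda_if_i$ for some stochastic vector $\lambda$ with at least $\gamma$ entries of size at least $1/((1+\rho)\gamma)$.*

The proof is in the Appendix.

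Given a compact interval $I$, call the decision to go left at $z$ *correct for $I$* if $\varphi(z)\ge\min I$. Call the decision to go right correct for $I$ if $\varphi(z)\le\max I$.

**Lemma 7.2.** *Suppose that at each $z$, the decisions of all regular nodes are eventually correct for $I$. Then $\operatorname{dist}(x_i(t),I)\to0$ for all $i\in\mathcal R$. If at each $z$ the decisions are also eventually constant and identical, then all regular states converge to one point of $I$.*

*Proof.* The set $J=\varphi^{-1}(I)$ is a compact subinterval of $(-1,1)$. The cell of the root meets $J$, and a correct decision leads from a cell that meets $J$ to another such cell.

Fix $m$. There are finitely many points of depth less than $m$. Hence every regular walk eventually passes through a point of depth $m$ whose cell meets $J$, and it ends inside that cell. The cell has length $2^{1-m}$, so $\operatorname{dist}(\varphi^{-1}(x_i(t)),J)\to0$. The first claim follows because $\varphi$ is uniformly continuous near $J$.

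Under the additional hypothesis, the cell of depth $m$ is eventually independent of $i$ and $t$. These cells are nested and shrink to a point $\bar z\in J$. Thus $x_i(t)\to\varphi(\bar z)$. ∎

We can now prove the main result.

**Theorem 7.3.** *Let the regular nodes run the protocol with magnitude inputs from the standard configuration, and consider any fair execution.*

*(a) On every graph, $\operatorname{dist}(x_i(t),\mathcal M)\to0$ for all $i\in\mathcal R$.*

*(b) Suppose that (B) holds, or that (M) holds and the execution is lossless. Then there is a constant $\bar x\in\mathcal M$ such that*
$$
\lim_{t\to\infty}x_i(t)=\bar x\qquad\text{for all }i\in\mathcal R .
$$
*The point $\bar x$ minimizes a convex combination of the regular functions in which at least $\gamma$ weights are at least $1/((1+\rho)\gamma)$.*

*In particular, (b) applies to every fair execution under hypothesis (ii) of Theorem 3.1, and to every fair lossless execution under hypothesis (i).*

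*Proof.* Fix $z$, write $d=d(z)$, and let $\theta^\pm$ be the value of $\theta$ for the instance $(z,\pm)$. Every regular node runs these instances at all but finitely many activations, so Section VI applies to them.

(a) Suppose $\varphi(z)<\underline M$. Then all $d_i$ are negative, so every $c_i^+$ is $-\infty$ and every $c_i^-$ is finite. Lemma 6.1 gives $y_i^+=-\infty$ and $\theta^->-\infty$. By Theorem 6.2(a), all regular nodes eventually go right. Likewise, they eventually go left if $\varphi(z)>\overline M$. If $\varphi(z)\in\mathcal M$, both decisions are correct for $\mathcal M$. Now apply Lemma 7.2.

(b) By Lemma 6.1(b), $\theta^\pm\le\max_{i\in\mathcal R}c_i^\pm<\infty$. By Theorem 6.2, eventually $y_i^\pm=\theta^\pm$ at all regular nodes. The decisions at $z$ are therefore eventually constant and identical.

Suppose the final decision is to go left, so that $\theta^+\ge\theta^-$. By Lemma 6.1(a), at least $\gamma$ regular nodes have $c_i^-\le\theta^-\le\theta^+$.

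If $\theta^+=-\infty$, these nodes have $d_i\ge0$, and so $h^+(d)\ge0$.

If $\theta^+$ is finite, these nodes have $d_i>-\rho^{\theta^++1}$. Some regular node also has $c_i^+\ge\theta^+$, which gives $d_{(N)}\ge\rho^{\theta^+}$. Hence
$$
h^+(d)\ge\rho\cdot\rho^{\theta^+}-\rho^{\theta^++1}=0 .
$$

In both cases, Lemma 7.1(a) gives $\varphi(z)\ge\underline Y$. If the final decision is to go right, the same argument applied to $-d$ gives $h^-(d)\le0$ and $\varphi(z)\le\overline Y$. All final decisions are thus correct for $\mathcal Y$, and Lemmas 7.2 and 7.1(b) prove (b). The last statement follows from Lemma 3.2. ∎

### A. Convergence From Corrupted Memory

With magnitude inputs, corrupted values of $u$ can change a decision permanently. With distance inputs, correctness depends only on whether a counter is bounded, and finite corruption cannot change that.

**Theorem 7.4.** *Suppose that (B) holds, as it does when $\mathcal G$ is $(2F+1)$-robust. Let the regular nodes run the protocol with distance inputs. In every fair execution, from every initial configuration, all regular states converge to one constant in $\mathcal M$.*

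*Proof.* Fix $z$, and define $\theta^\pm$ as before. We establish two facts.

First, an instance without sources has $\theta=+\infty$. Indeed, all regular inputs are nonnegative. If they are eventually all at least $m$, then Lemma 4.2, (1) and (7) show that they are eventually all at least $m+1$. So every regular input tends to infinity, and so does every $u_i$.

Second, at least one of $\theta^+,\theta^-$ is finite. The two source sets partition $\mathcal R$. Enlarge each of them separately, by repeatedly adding a regular node that has at least $F+1$ in-neighbors in the set. Suppose neither reaches $\mathcal R$. The complements in $\mathcal R$ of the final sets are then nonempty and disjoint, and none of their nodes has $F+1$ regular in-neighbors outside its own set. This contradicts (B).

Consider an instance whose source set does reach $\mathcal R$. By Lemma 4.2, (7) and induction on $k$, the $k$-th node added eventually has input at most $k$. All regular inputs of this instance are therefore bounded. The initial configuration is finite, so Lemma 6.1(b) gives $\theta<\infty$.

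By Theorem 6.2, the outputs of an instance eventually equal $\theta$ if it is finite, and tend to infinity otherwise. By the second fact, the decisions at $z$ are eventually constant and identical.

If $\varphi(z)<\underline M$, the instance $(z,-)$ has no sources. Then $\theta^+<\theta^-=\infty$, and the nodes go right. If $\varphi(z)>\overline M$, the instance $(z,+)$ has no sources, and the nodes go left. All final decisions are correct for $\mathcal M$, and Lemma 7.2 applies. ∎

**Remark 7.5.** The protocol simplifies when more is known. If each regular node knows one of its minimizers, a single instance of the routine, with these inputs and without rounding, suffices. Under the hypotheses of Theorem 7.3(b), its outputs converge to a constant in $\mathcal M$, by Lemma 6.1 and Theorem 6.2. If the nodes also know a bound $N'\ge N$, the proof of Theorem 6.2 shows that $a_i^{N'}\to\theta$. They can then drop the list $b_i$ and send only $N'$ numbers per message.

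## VIII. Factors that Limit Resilient Optimization Algorithms

Call a deterministic broadcast algorithm *local* if a node's program depends on the graph only through that node's incoming edges and possibly $n$. Node identifiers are allowed. Following [22], call it *safe* if, in synchronous executions on every graph and against every $F$-local malicious set, the distance from each regular state to $\mathcal M$ tends to zero.

Our protocol with magnitude inputs is local, and it is safe by Theorem 7.3(a). The next result shows that its graph conditions are exact in this class. The argument resembles the one used for certified propagation in [23].

**Theorem 8.1.** *Fix $\mathcal G$, an $F$-local set $\mathcal A$, and a safe local algorithm. The following hold even for synchronous executions.*

*(a) If $\mathcal A$ is Byzantine and (B) fails, or if $\mathcal A$ is malicious and (M) fails, then the algorithm does not guarantee consensus.*

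*(b) The algorithm does not guarantee a common limit that minimizes a convex combination of the regular functions with more than $\gamma$ positive weights.*

*Proof.* Let $g_m(x)=(x-m)^2$. Take a nonempty $S\subseteq\mathcal R$ and a set $\mathcal A'\subseteq\mathcal A$ such that each node of $S$ has at most $F$ in-neighbors outside $S\cup\mathcal A'$. Suppose that the nodes of $S$ hold $g_m$. Let each node of $\mathcal A'$ send to $S$ what it would send as a regular node with function $g_m$ and no in-neighbors. Suppose also that all nodes outside $\mathcal A'$ only broadcast.

Then the states in $S$ converge to $m$. To see this, delete the edges entering $\mathcal A'$, and make $S\cup\mathcal A'$ the regular set, with common function $g_m$. The remaining nodes form an $F$-local set, and we let them replay their broadcasts. The nodes of $S$ receive the same messages as before, so safety forces the limit $m$.

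(a) If (B) fails, take sets $S_0,S_1\subset\mathcal R$ that violate it. Apply the observation with $S=S_m$ and $\mathcal A'=\mathcal A$, for $m=0,1$. Byzantine nodes can play both roles in one execution, since $S_0$ and $S_1$ are disjoint. If (M) fails, take violating sets $S_0,S_1\subset V$, and use $S=S_m\cap\mathcal R$ and $\mathcal A'=S_m\cap\mathcal A$. Now each adversarial node plays at most one role, so it can broadcast. In both cases, some regular states tend to $0$ and others to $1$.

(b) Let $T$ be a maximum $F$-local set of $\mathcal G[\mathcal R]$. Give $g_1$ to $T$ and $g_0$ to $S=\mathcal R\setminus T$, and take $\mathcal A'=\mathcal A$. A common limit must equal $0$. A convex combination minimized at $0$ gives no weight to $T$, and $|S|=\gamma$. ∎

Theorem 7.4 omits two features of Theorem 7.3, namely condition (M) and the bound on the weights. Both omissions are unavoidable. The proof extends the oscillation attack of [1, Sec. VII-A] from the LF dynamics to arbitrary algorithms.

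**Proposition 8.2.** *Let $F\ge1$, and let $\mathcal G$ be complete with $n\ge2F+1$. Suppose a deterministic synchronous algorithm makes the regular states converge to one constant in $\mathcal M$, from every initial configuration and against every $F$-total malicious set. Then $n>3F$. Moreover, there is no $\beta>0$ such that the limit always minimizes a convex combination of the regular functions with $\gamma$ weights of size at least $\beta$.*

*Proof.* Partition $V$ into $P,Q,H$, with $|P|=|Q|=F$. In *mode $m$*, for $m=0,1$, all nodes follow the algorithm, with $g_1$ on $P$, $g_0$ on $H$, and $g_m$ on $Q$. From any configuration, running one mode forever gives a common limit, since all nodes may be regarded as regular.

In mode $0$ this limit is $0$, because $P$ may be regarded as adversarial. In mode $1$, regard $\min\{F,|H|\}$ nodes of $H$ as adversarial. If $n\le3F$, all remaining nodes hold $g_1$, so the limit is $1$, and we set $\beta=1$. If $n>3F$, then $\gamma=n-2F$, while only $n-3F$ of the remaining nodes hold $g_0$. The stated guarantee on weights would then force a limit of at least $\beta$.

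Now let $Q$ be malicious. It simulates mode $0$ until the states in $P$ are below $\beta/3$. It then simulates mode $1$, from the configuration reached, until they are above $2\beta/3$. Each phase ends in finite time. Repeating the two phases prevents convergence, a contradiction. ∎

The complete graph on $2F+1$ nodes is $(F+1,F+1)$-robust, so Theorem 7.4 cannot hold under hypothesis (i). The complete graph on $4F+1$ nodes is $(2F+1)$-robust, so the bound on the weights cannot be added under hypothesis (ii).

## IX. Directions for Future Research

We have shown that the graph conditions for synchronous resilient optimization suffice without timing assumptions, and that they allow convergence to a constant. It remains open whether the growth of memory is necessary when no bound on the network size is known. Other natural problems are to combine these guarantees with a convergence rate in executions whose delays happen to be bounded, and to treat vector variables.

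## Appendix: Proof of Lemma 7.1

The functions $h^\pm$ are continuous and nondecreasing in each coordinate. They satisfy $h^-\le h^+$, because
$$
(\rho-1)d_{(1)}+d_{(1)}+d_{(\gamma)}\le(\rho-1)d_{(N)}+d_{(N-\gamma+1)}+d_{(N)} .
$$

Let $D^-(x)$ and $D^+(x)$ be the vectors of left and right derivatives of the regular functions at $x$. The map $x\mapsto h^-(D^-(x))$ is nondecreasing and left-continuous. The map $x\mapsto h^+(D^+(x))$ is nondecreasing and right-continuous. Both are negative to the left of $\mathcal M$ and positive to its right. Hence there are $\underline Y,\overline Y\in\mathcal M$ with
$$
\{x:h^-(D^-(x))\le0\}=(-\infty,\overline Y],\qquad\{x:h^+(D^+(x))\ge0\}=[\underline Y,\infty).
$$
These two sets cover $\mathbb R$, since $h^-(D^-(x))\le h^+(D^+(x))$. Therefore $\underline Y\le\overline Y$. Every vector $d$ of subgradients at $x$ satisfies $D^-(x)\le d\le D^+(x)$, which proves (a).

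For (b), let $x\in\mathcal Y$ and consider the segment from $D^-(x)$ to $D^+(x)$. Its closed subsets $\{h^-\le0\}$ and $\{h^+\ge0\}$ are nonempty and cover it. They therefore share a point $d$, and $d_i\in\partial f_i(x)$ for every $i$.

Let $S^-$ and $S^+$ index $\gamma$ smallest and $\gamma$ largest entries of $d$. Let $e^-$ and $e^+$ be the unit vectors at a smallest and a largest entry. Define the stochastic vectors
$$
\lambda^\pm=\frac{\rho\,e^\pm+\gamma^{-1}\mathbf 1_{S^\pm}}{1+\rho},\qquad\lambda^0=\frac{\mathbf 1_{S^-}+\mathbf 1_{S^+}}{2\gamma}.
$$
Then $\lambda^-\cdot d\le h^-(d)/(1+\rho)\le0$ and $\lambda^+\cdot d\ge h^+(d)/(1+\rho)\ge0$. So some $\lambda$ on the polygonal path from $\lambda^-$ through $\lambda^0$ to $\lambda^+$ satisfies $\lambda\cdot d=0$. For this $\lambda$, the point $x$ minimizes $\sum_i\lambda_if_i$.

On the first segment of the path, all entries indexed by $S^-$ are at least $1/((1+\rho)\gamma)$. On the second segment, the same holds for $S^+$. This proves (b). ∎
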